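# A randomized subspace method for convex optimization with many black-box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems in $\mathbb R^n$ whose objective and $m$ constraints are available only through values and directional derivatives. Earlier randomized subspace methods for nonlinear constraints need a subspace dimension above the number of active constraints. Our method uses one random direction per step and an occasional full Jacobian. Suppose the objective is convex and $C^2$, the constraints are convex polynomials of bounded degree, and the known convex domain has diameter $D$. We minimize the exact penalty function to accuracy $\varepsilon$ with $\tilde O(n+D\sqrt{n\tau/\varepsilon})$ queries, where $\tau$ bounds the penalty-weighted Hessian traces and $m$ enters only through logarithms. This improves the accelerated full-Jacobian bound by a factor of up to $\sqrt n$. It is optimal up to logarithms when $128n\le\tau D^2/\varepsilon\le n^3$. Given a Slater point, every query can be kept feasible, with Slater's multiplier bound as the weight and an extra term independent of $\varepsilon$. Non-polynomial convex constraints with Lipschitz Hessians are covered with an extra term of order $\varepsilon^{-1/3}$. We count queries only.

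## 1 Introduction

This paper concerns the convex problem

$$\min_x f(x)\qquad\text{s.t. }x\in\mathcal C:=\{x\in X\mid g_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$

The compact convex set $X\subset\mathbb R^n$ is known, has diameter at most $D$, and may be nonsmooth. The functions $f,g_i$ are unknown. A *query* $(x,u)$ returns the values of all these functions at $x$ and their derivatives along $u$, as one pass of forward-mode automatic differentiation does. A full Jacobian costs $n$ queries.

For unconstrained problems, the classical bounds for random directions are $n$ times those of gradient methods [2, 3]. Yue et al. [4] showed that the cost is in fact governed by the whole Hessian spectrum, for example its trace. Akiyama [5] proved such bounds for nonconvex functions under a pointwise trace-norm condition. Random directions therefore give a real saving when few eigenvalues are large.

Less is known under constraints. Sketching methods handle known linear equalities [6] and known regularizers [7]. For nonlinear constraints, Nozawa, Poirion and Takeda [1] proposed a feasible method and observed that random steps are hardly obstructed by the boundary. Their subspace dimension must exceed the number of active constraints. That of the SQP method of Zhang and Zardini [8] grows with $m$. Both treat nonconvex problems, and both bounds retain the factor $n$. Safe zeroth-order methods [9, 10] keep their samples feasible but do not exploit the Hessian spectrum.

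We ask whether the saving from random directions survives when there are many unknown constraints. Consider the exact penalty function

$$f_\Lambda(x)=f(x)+\Lambda\max\{0,g_1(x),\dots,g_m(x)\}.$$

Let $L_f,L_g$ bound the largest Hessian eigenvalues of $f$ and the $g_i$, and let $\tau_f,\tau_g$ bound the traces. Put $L=L_f+\Lambda L_g$ and $\tau=\tau_f+\Lambda\tau_g$. The best such bounds satisfy $L\le\tau\le nL$.

To our knowledge, three approaches were available. The accelerated minimax scheme [11, Section 2.3] with full Jacobians takes $O(n+nD\sqrt{L/\varepsilon})$ queries. Cutting planes take $\tilde O(n^2)$. Smoothing the maximum permits unconstrained techniques, but adds a term of order $1/\varepsilon$ to the trace.

For convex polynomial constraints of bounded degree, which include all convex quadratic constraints, we minimize $f_\Lambda$ with

$$\tilde O\big(n+D\sqrt{n\tau/\varepsilon}\big)\tag{2}$$

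queries (Theorem 3). Thus $L$ is replaced by the average eigenvalue $\tau/n$. The number of constraints and the sizes of their gradients enter only through logarithms, and no linear independence is needed. By a lower bound of Dorn et al. [12], (2) is optimal up to logarithms for $128n\le\tau D^2/\varepsilon\le n^3$, even if the constraints are removed. In this range, unknown constraints cost only logarithmic factors in the worst case.

If a point with $g_i(x_0)\le-1$ for all $i$ is given, we solve (1) with every query feasible (Theorem 2). Then $\Lambda$ is a bound on $f(x_0)-f^*$, and $\tau_gD^2$ is added to (2). Both theorems extend to convex constraints with Lipschitz Hessians, with an extra term of order $\varepsilon^{-1/3}$.

The main difficulty is that random directions must follow the shape of a feasible set that we do not know. Our key observation is that one Jacobian describes this shape, up to a constant factor, on a large region. The region consists of the points where each true slack is comparable to its linearized slack. For polynomial constraints, it reaches a constant fraction of the way to the optimum. We keep the iterates in it with a convex penalty whose Hessian has small trace relative to a barrier of the *linearized* constraints. One Jacobian then serves for $\tilde O(n)$ random steps.

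Several ingredients are borrowed. Mirror descent with directions drawn from a Dikin ellipsoid comes from bandit optimization [13, 14]. Strong self-concordance is from [15]. The role of the trace is that of [4, 5], and [5] also averages over rotations about an axis. The outer loop is the accelerated proximal point method [16, 17].

## 2 Preliminaries

### 2.1 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$. A solution of (1) is $x^*$, with value $f^*$. We take $n\ge2$ and $m\ge1$. The symbol $\tilde O$ hides powers of logarithms of $n$, $m$, the inverse failure probability, and dimensionless ratios of the problem constants and the accuracy. Let

$$R_i(x,v)=g_i(x+v)-g_i(x)-\langle\nabla g_i(x),v\rangle.$$

The constants below are known to the algorithm.

**Assumption 1.** $X$ has nonempty interior. The functions $f,g_i$ are $C^2$ near $X$ and convex on $X$. On $X$ we have $\|\nabla f\|\le G$, $\operatorname{tr}\nabla^2f\le\tau_f$ and $\operatorname{tr}\nabla^2g_i\le\tau_g$.

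**Assumption 2.** There are $\chi\ge1$ and $H\ge0$ such that, for all $i$, all $x,x+v\in X$ and all $\theta\in[0,1]$,

$$R_i(x,\theta v)\le\theta^2\big(\chi R_i(x,v)+H\|v\|^3\big).$$

**Assumption 3.** We are given $x_0\in X$ with $g_i(x_0)\le-1$ for all $i$, and $\Delta>0$ with $f(x_0)-f^*\le\Delta$.

Any Slater point satisfies $g_i(x_0)\le-1$ after the constraints are rescaled. Assumption 2 places no condition on $f$.

**Lemma 1.** Under Assumption 1, Assumption 2 holds

(i) with $\chi=1$ and $H=L_H/3$ if every $\nabla^2g_i$ is $L_H$-Lipschitz on $X$;

(ii) with $\chi=16p^2$ and $H=0$ if every $g_i$ is a polynomial of degree at most $p$, where $p\ge1$.

*Proof.* Let $b(t)=v^\top\nabla^2g_i(x+tv)v\ge0$, so that $R_i(x,\theta v)=\int_0^\theta(\theta-t)b(t)\,dt$.

In case (i), $|R_i(x,\theta v)-\theta^2b(0)/2|\le L_H\theta^3\|v\|^3/6$. Apply this at $\theta$ and at $1$.

In case (ii), let $\bar b=\max_{[0,1/2]}b$. Markov's polynomial inequality gives $|b'|\le4p^2\bar b$ on $[0,1/2]$. Hence $b\ge\bar b/2$ on a subinterval of length $1/(8p^2)$, and $R_i(x,v)\ge\bar b/(32p^2)$. For $\theta\le1/2$, use $R_i(x,\theta v)\le\theta^2\bar b/2$. For $\theta\ge1/2$, convexity gives $R_i(x,\theta v)\le\theta R_i(x,v)\le2\theta^2R_i(x,v)$. ∎

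### 2.2 Barriers

Every convex body $K\subset\mathbb R^n$ has a $\nu$-self-concordant barrier $B$ with $1\le\nu=O(n\log n)$ and

$$\big\|\nabla^2B(x)^{-1/2}\,\nabla^3B(x)[v]\,\nabla^2B(x)^{-1/2}\big\|_F\le2\big(v^\top\nabla^2B(x)v\big)^{1/2}.\tag{3}$$

Indeed, the entropic barrier has parameter $O(n)$ [18]. It satisfies (3) with $2$ replaced by a constant times the Kannan–Lovász–Simonovits constant [15, Lemma 1.6], which is $O(\sqrt{\log n})$ [19]. Multiplying the barrier by $O(\log n)$ gives (3).

Let $c$ minimize $B$. We use these standard facts [11, Chapter 5].

- The closed unit ball of the norm given by $\nabla^2B(x)$, centred at $x$, lies in $K$. The corresponding ball of radius $3\nu$ about $c$ contains $K$.
- At local distance $r<1$, the Hessian of a self-concordant function changes by a factor between $(1-r)^2$ and $(1-r)^{-2}$.
- For $w\in K$ and $0<\vartheta\le1$, we have $\langle\nabla B(x),w-x\rangle\le\nu$ and $B(w+\vartheta(c-w))\le B(c)+\nu\log(1/\vartheta)$.

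**Lemma 2.** If $\hat x,w\in K$ and $x=\hat x+\vartheta(c-\hat x)$ with $0<\vartheta\le1$, then $\langle\nabla B(x),x-w\rangle\le4\nu^2/\vartheta$.

*Proof.* The affine function $A(w)=\nu+\langle\nabla B(x),x-w\rangle$ is nonnegative on $K$ and equals $\nu$ at $x$. Hence $A(c)\le\nu/\vartheta$. Since $c-(w-c)/(3\nu)\in K$, we get $A(w)\le(3\nu+1)A(c)$. ∎

### 2.3 Key lemma

Let $h$ be $B$ plus a convex quadratic. Write $\|\cdot\|_x$ for the norm given by $\nabla^2h(x)$ and $\|\cdot\|_x^*$ for its dual. The map $\nabla h$ is a bijection from $\operatorname{int}K$ to $\mathbb R^n$.

Let $\varphi$ be convex and $C^2$ on $\operatorname{int}K$. Given $\eta>0$ and $\bar N\ge n$, put $\gamma=n/\bar N$. A *random step* from $x$ draws $\xi$ uniformly from the unit sphere and defines $x^+$ by

$$u=\nabla^2h(x)^{-1/2}\xi,\qquad t=\operatorname{clip}\big(\gamma\langle\nabla\varphi(x),u\rangle\big),\qquad\nabla h(x^+)=\nabla h(x)-\eta t\,\nabla^2h(x)u.\tag{4}$$

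It uses one directional derivative and moves $\nabla h$ along a random line.

**Lemma 3.** Let $\eta\le1/60$. Suppose that $\operatorname{tr}(\nabla^2h(x')^{-1}\nabla^2\varphi(x'))\le\bar N$ whenever $\|x'-x\|_x\le2\eta$. Then $\|x^+-x\|_x\le2\eta$. Moreover, there are $\alpha\in[0,1/2]$ and $\beta\ge0$, determined by $x$, such that

$$\alpha\ge\frac{\eta}{\bar N}(1-2\gamma\beta),\qquad\mathbb E\varphi(x^+)\le\varphi(x)-\frac{\eta\beta}4.\tag{5}$$

For every $w$, the function $\Phi_w(x)=\varphi(x)-h(x)+\langle\nabla h(x),x-w\rangle$ satisfies

$$\mathbb E\Phi_w(x^+)\le\Phi_w(x)-\alpha\langle\nabla\varphi(x),x-w\rangle.\tag{6}$$

*Proof.* By affine invariance, assume $x=0$ and $\nabla^2h(0)=I$. If $\nabla\varphi(0)=0$, take $\alpha=\eta/\bar N$ and $\beta=0$. Otherwise write $\nabla\varphi(0)=\lambda e$ with $\lambda>0$ and $\|e\|=1$. Put $\xi_1=\langle e,\xi\rangle$, so that $t=\operatorname{clip}(\gamma\lambda\xi_1)$. Define

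$$\beta=\lambda\,\mathbb E[t\xi_1],\qquad\alpha=\eta\beta/\lambda^2.$$

By symmetry, the increment $z=-\eta t\xi$ has mean $-\alpha\nabla\varphi(0)$.

*Moments.* Integration by parts against the density of $\xi_1$ gives, for Lipschitz $A$,

$$(n-1)\,\mathbb E[\xi_1A(\xi_1)]=\mathbb E[(1-\xi_1^2)A'(\xi_1)].\tag{7}$$

We claim that

$$\mathbb Et^2\le\gamma\beta,\qquad\mathbb E[t^2\xi_1^2]\le6\gamma\beta/n,\qquad\lambda\,\mathbb Et^2\le2\sqrt n\,\beta.\tag{8}$$

The first bound follows from $|t|\le\gamma\lambda|\xi_1|$. The second follows from (7) with $A=t^2\xi_1$, whose derivative is at most $3t^2$. For the third, $|t|$ is nondecreasing in $|\xi_1|$, so $\mathbb E[t\xi_1]\ge\mathbb E|t|\,\mathbb E|\xi_1|\ge\mathbb Et^2/\sqrt{3n}$.

Taking $A=t$ in (7) gives

$$\alpha=\frac{\eta\gamma}{n-1}\,\mathbb E\big[(1-\xi_1^2)\mathbf 1_{|t|<1}\big].$$

Since $\mathbb P(|t|=1)\le\gamma\beta$, we obtain $(\eta/\bar N)(1-2\gamma\beta)\le\alpha\le\eta/\bar N$.

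*The mirror map.* Adding a convex quadratic preserves (3). The conjugate $h^*$ also satisfies (3), because at corresponding points

$$\nabla^3h^*[a,b,d]=-\nabla^3h[Ma,Mb,Md],\qquad M=\nabla^2h^*=(\nabla^2h)^{-1}.$$

Let $\mathcal T(z)=\nabla h^*(\nabla h(0)+z)$, so that $x^+=\mathcal T(z)$. For $\|z\|\le\eta$, the Jacobian of $\mathcal T$ lies between $\frac34I$ and $\frac43I$. In particular, $\|x^+\|\le2\eta$.

By (3), the Hessian of $\langle a,\mathcal T\rangle$ has Frobenius norm at most $4\|a\|$. Writing $\Delta_\perp$ for the Laplacian along $e^\perp$, we get

$$|\Delta_\perp\langle a,\mathcal T\rangle|\le4\sqrt n\,\|a\|.\tag{9}$$

Let $\psi(v)=\varphi(v)-\varphi(0)-\lambda\langle e,v\rangle\ge0$. On the ball $\|v\|\le2\eta$ we have $\operatorname{tr}\nabla^2\psi\le2\bar N$, so $\psi(v)\le\bar N\|v\|^2$. The gradient step $v-\nabla\psi(v)/(2\bar N)$ stays in this ball and decreases $\psi$ by at least $\|\nabla\psi(v)\|^2/(4\bar N)$. Hence $\|\nabla\psi\|^2\le4\bar N\psi$. For $Q=\psi\circ\mathcal T$, the chain rule and (9) give

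$$\Delta_\perp Q\le4\bar N+8\sqrt{n\bar NQ}\le8\bar N+4nQ.\tag{10}$$

*Averaging.* Condition on $\xi_1$. Then $z$ is uniform on a sphere in $ae+e^\perp$, with centre $ae$ and radius $b$, where $a=-\eta t\xi_1\le0$ and $b\le\eta|t|$.

We use the mean value formula in dimension $n-1$. If the means of $\Delta_\perp A$ on all concentric spheres of radius at most $b$ are at most $C\ge0$, then the mean of $A$ on this sphere is at most $A(ae)+Cb^2/n$.

By (9), the conditional mean of $\langle e,\mathcal T\rangle$ is therefore at most $-\frac34|a|+4b^2/\sqrt n$. Let $\bar Q$ be the largest mean of $Q$ over these concentric spheres. By (10),

$$\bar Q\le\tfrac{16}9\bar Na^2+b^2(8\bar N/n+4\bar Q),\qquad\text{so}\qquad\bar Q\le2\bar Na^2+9\bar Nb^2/n.$$

Taking expectations and using (8), we obtain

$$\mathbb E\varphi(x^+)-\varphi(x)\le-\tfrac34\eta\beta+(8+12+9)\eta^2\beta.\tag{11}$$

This proves (5).

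Finally, $\Phi_w-\varphi=h^*(\nabla h)-\langle\nabla h,w\rangle$. Its increment is at most $\langle z,x-w\rangle+\|z\|^2$, whose mean is at most $-\alpha\langle\nabla\varphi(x),x-w\rangle+\eta^2\beta$. Adding (11) proves (6). ∎

## 3 Algorithm for strongly convex problems

In this section Assumptions 1–3 hold, and we minimize

$$F(x)=f(x)+\frac\kappa2\|x-y\|^2\quad\text{over }\mathcal C,$$

where $\kappa>0$ and $y\in X$. Let $x_F$ be the minimizer and $F^*$ its value. We are given $x_{\rm in}\in\mathcal C$ and numbers $0<E\le\Lambda$ such that

$$\begin{gathered}F(x_{\rm in})-F^*\le E,\\ F(x+\sigma(x_0-x))\le F(x)+\Lambda\sigma\quad\text{if }x\in\mathcal C,\ F(x)\le F(x_{\rm in}),\ 0\le\sigma\le E/\Lambda.\end{gathered}\tag{12}$$

Section 4 verifies (12). Define

$$N=n+\frac{\tau_f+\Lambda\tau_g}\kappa,\qquad\rho=\min\{D,2\sqrt{E/\kappa}\},\qquad\theta=\Big(4\chi+\frac{640\Lambda H\rho}\kappa\Big)^{-1}.$$

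### 3.1 Outline of the algorithm: RSM

The randomized subspace mirror method (RSM) receives $\bar x\in\mathcal C$ with $F(\bar x)\le F(x_{\rm in})$, and an estimate $\ell\in(0,E]$ of its gap.

**Parameters.** Set

$$U=\frac{\theta\ell}{20},\qquad\sigma=\frac U\Lambda,\qquad Z=m+\frac{20}\theta+\frac{GD+\kappa D^2+\Lambda\tau_gD^2}U,\qquad q=8+\lceil2\log_2Z\rceil,$$

$$N_0=N+\nu\log(4Z),\qquad\bar N=3000q^2N_0,\qquad\eta=\frac1{80q},$$

$$W=20\nu Z,\qquad J=\Big\lceil\frac{\bar N}\eta(1+\log W)\Big\rceil.$$

Here $U$ is the decrease we aim for. The number $Z$ affects the cost only through logarithms, and $J=\tilde O(N)$.

**Linearization.** Let $\hat x=\bar x+\sigma(x_0-\bar x)$. Then $g_i(\hat x)\le-\sigma$ and, by (12), $F(\hat x)\le F(\bar x)+U$. Define the linearized slacks, the linearization errors and their ratios:

$$s_i(x)=-g_i(\hat x)-\langle\nabla g_i(\hat x),x-\hat x\rangle,\qquad r_i(x)=g_i(x)+s_i(x),\qquad\omega_i=r_i/s_i.$$

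On $X$ we have $0\le r_i\le\tau_gD^2/2\le Z\sigma/2$. The set

$$K=\{x\in X\mid s_i(x)\ge\sigma/2\text{ for all }i\}$$

is known after $n$ queries at $\hat x$. It is a convex body because $s_i(\hat x)\ge\sigma$. A point of $K$ is feasible exactly when every $\omega_i\le1$.

**Penalty.** On $K$, let

$$P(x)=\frac1\sigma\sum_{i=1}^ms_i(x)\,(2\omega_i(x))^q,\qquad\Psi(x)=\frac{F(x)-F(\bar x)}U+P(x).$$

The function $(r,s)\mapsto s(2r/s)^q$ is convex and nondecreasing in $r\ge0$, so $P$ is convex. Terms with small ratio are negligible:

$$\frac1\sigma\sum_{i:\ \omega_i\le1/4}s_i(2\omega_i)^q=\frac1\sigma\sum_{i:\ \omega_i\le1/4}2r_i(2\omega_i)^{q-1}\le mZ2^{1-q}\le1.\tag{13}$$

Let $B$ be a barrier for $K$ as in Section 2.2, with minimizer $c$. Put

$$\mu=N_0\kappa/U,\qquad h(x)=B(x)+\frac\mu2\|x-y\|^2,\qquad\varphi=N_0\Psi+B.$$

The function $h$ is known. One query gives $F$, $P$ and a directional derivative of $\varphi$.

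> **Algorithm 1: RSM$(\bar x,\ell)$**
>
> 1. Evaluate $F(\bar x)$. Compute the Jacobian at $\hat x$, and form $K$ and $h$.
> 2. Set $x^{(1)}=\hat x+(c-\hat x)/(4Z)$.
> 3. For $j=1,2,\dots$: draw $u$ as in (4) and query $(x^{(j)},u)$. If $P(x^{(j)})>20$ or $j=J+1$, leave the loop. Otherwise obtain $x^{(j+1)}$ from (4).
> 4. Return the point $x_{\rm out}$ with the least value of $F$ among $\bar x$ and the iterates.

One call uses at most $n+J+2$ queries.

### 3.2 Decrease in objective value

We first show that the region where $P$ is small contains a substantially better point. This is the only use of Assumption 2.

**Proposition 1.** If $\ell/2\le F(\bar x)-F^*\le\ell$, then $w=\hat x+\theta(x_F-\hat x)$ lies in $K$ and satisfies $-Z\le\Psi(w)\le-8$.

*Proof.* Let $v=x_F-\hat x$. Strong convexity gives $\|v\|^2\le2(\ell+U)/\kappa\le4\ell/\kappa$, and hence $\|v\|\le\rho$.

Feasibility of $x_F$ gives $s_i(x_F)\ge r_i(x_F)$. Since $s_i$ is affine and $\theta\le1/4$,

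$$s_i(w)\ge\sigma/2+\theta r_i(x_F).$$

Thus $w\in K$. By Assumption 2 and $\theta\ell=20\Lambda\sigma$,

$$r_i(w)\le\theta^2\chi r_i(x_F)+\frac{80\theta\Lambda H\rho}\kappa\,\sigma\le\frac\theta4r_i(x_F)+\frac\sigma8\le\frac{s_i(w)}4.$$

So $P(w)\le1$ by (13). Convexity gives $F(w)-F(\bar x)\le U-\theta\ell/2=-9U$, which proves the upper bound. Since $w$ is feasible, $\Psi(w)\ge-\ell/U\ge-Z$. ∎

### 3.3 Feasibility

The barrier is built from linearized constraints only. We show that, wherever $P$ is bounded, it also controls the true constraints.

**Proposition 2.** Let $x\in\operatorname{int}K$ satisfy $P(x)\le20$, and let $\|x'-x\|_x\le2\eta$. Then $g_i(x')<0$ for all $i$, and

$$\operatorname{tr}\big(\nabla^2h(x')^{-1}\nabla^2\varphi(x')\big)\le\bar N.$$

*Proof.* We begin with bounds valid at every $x\in\operatorname{int}K$. Since $\nabla^2h\succeq\mu I$, every $x''\in X$ satisfies

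$$\operatorname{tr}\big(\nabla^2h(x)^{-1}\nabla^2r_i(x'')\big)\le\frac{\tau_g}\mu=\frac{\sigma\Lambda\tau_g}{N_0\kappa}\le\sigma.\tag{14}$$

In particular, $r_i$ is $\sigma$-smooth in the norm $\|\cdot\|_x$. Both $s_i$ and $r_i$ are nonnegative on the unit ball of this norm about $x$. Therefore

$$\|\nabla s_i\|_x^*\le s_i(x),\qquad\|\nabla r_i(x)\|_x^*\le r_i(x)+\sigma/2.\tag{15}$$

Also $(2\omega_i)^q\le2P$ on $K$. Hence $P\le61$ implies $\omega_i<1$ for all $i$.

*Feasibility of $x'$.* Primes denote values at $x'$. From (14), (15), $r_i<s_i$ and $\sigma\le2s_i$, we get

$$|s_i'-s_i|\le2\eta s_i,\qquad r_i'\le r_i+6\eta s_i,\qquad\omega_i'\le\omega_i+10\eta.$$

If $\omega_i'>1/4$, then $\omega_i\ge(1-\frac1{2q})\omega_i'$. The $i$th term of $P(x')$ is then at most $2(1+2\eta)\le3$ times that of $P(x)$. With (13), this gives $P(x')\le3P(x)+1\le61$. Hence $g_i(x')<0$ for all $i$.

*Trace bound.* Evaluate everything at $x'$, and drop the primes and the index. With $\zeta(\omega)=(2\omega)^q$,

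$$\nabla^2\big[s\,\zeta(r/s)\big]=\zeta'(\omega)\nabla^2r+\frac{\zeta''(\omega)}s(\nabla r-\omega\nabla s)(\nabla r-\omega\nabla s)^\top.$$

By (14) and (15), its trace relative to $\nabla^2h$ is at most

$$\sigma\zeta'(\omega)+\zeta''(\omega)\frac{(2r+\sigma/2)^2}s.\tag{16}$$

If $\omega>1/4$, then $\sigma\le2s$ bounds (16) by $(8q+36q^2)s\zeta(\omega)\le44q^2s\zeta(\omega)$.

If $\omega\le1/4$, then $\zeta'\le4q2^{-q}$, $\zeta''\le16q^22^{-q}$ and $(2r+\sigma/2)^2/s\le3Z\sigma$. These terms sum to at most $52q^2mZ2^{-q}\sigma\le q^2\sigma$.

Thus the relative trace of $\nabla^2P$ is at most $(44\cdot61+1)q^2=2685q^2$. Up to a constant, $\varphi=h+N_0f/U+N_0P$. Its relative trace is therefore at most $n+\tau_f/\kappa+2685q^2N_0\le\bar N$. ∎

By convexity, $r_i(x^{(1)})\le r_i(c)/(4Z)\le\sigma/8$. Hence $P(x^{(1)})\le1$ by (13). Lemma 3 and Proposition 2 now show by induction that **every query of Algorithm 1 is feasible, for every outcome of the random choices**. This conclusion does not use (12) or the accuracy of $\ell$.

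### 3.4 Global convergence

**Proposition 3.** If $\ell/2\le F(\bar x)-F^*\le\ell$, then $\mathbb EF(x_{\rm out})\le F(\bar x)-\theta\ell/20$.

*Proof.* Take $w$ from Proposition 1 and define

$$V(x)=N_0\big(\Psi(x)-\Psi(w)\big)+\frac\mu2\|x-w\|^2+\langle\nabla B(x),x-w\rangle.$$

This function differs from $\Phi_w$ by a constant. Since $N_0\Psi$ is $\mu$-strongly convex, $V(x)\le\langle\nabla\varphi(x),x-w\rangle$.

Proposition 2 lets us apply Lemma 3 at every step. Write $\alpha_j,\beta_j$ for its quantities at $x^{(j)}$. Then (6) gives

$$\mathbb E\big[V(x^{(j+1)})\mid x^{(j)}\big]\le(1-\alpha_j)V(x^{(j)}).\tag{17}$$

Since $F$ varies by at most $ZU$ on $X$, convexity gives $F(x^{(1)})\le F(\hat x)+U$. Hence $\Psi(x^{(1)})\le3$. Proposition 1, Lemma 2 and the barrier facts now yield

$$\varphi(x^{(1)})\le B(c)+4N_0,\qquad V(x^{(1)})\le N_0W,\qquad V(x)\ge N_0(\Psi(x)+7).\tag{18}$$

Put $\pi_j=\prod_{i<j}(1-\alpha_i)^{-1}$. Let $j_*$ be the first index at which the algorithm leaves its loop or $\pi_j\ge W$. Then $\pi_{j_*}\le2W$. The iterates stay in a fixed compact subset of $\operatorname{int}K$, so all expectations below exist.

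Let $Y=(F(\bar x)-F(x_{\rm out}))/U\ge0$. At every iterate, $\Psi\ge P-Y$. Suppose, for a contradiction, that $\mathbb EY\le1$. Summing (5) up to $j_*$ and using (18) gives

$$N_0\,\mathbb EP(x^{(j_*)})+\frac\eta4\,\mathbb E\sum_{j<j_*}\beta_j\le5N_0.$$

By Markov's inequality, with probability at least $1/2$ we have both $P(x^{(j_*)})\le20$ and $\sum_{j<j_*}\beta_j\le80N_0/\eta$.

On this event $\pi_{j_*}\ge W$. The only case to check is $j_*=J+1$, where (5) gives

$$\log\pi_{j_*}\ge\sum_{j\le J}\alpha_j\ge1+\log W-160\gamma N_0/\bar N\ge\log W.$$

By (17), $\pi_jV(x^{(j)})$ stopped at $j_*$ is a supermartingale. Using (18) again,

$$W\ge\mathbb E\big[\pi_{j_*}(7-Y)\big]\ge\tfrac72W-2W>W.$$

This contradiction proves $\mathbb EY>1$. ∎

**Theorem 1.** Suppose that Assumptions 1–3 and (12) hold, and let $\varepsilon'>0$ and $0<\delta<1$. Repeated calls to RSM return $x\in\mathcal C$ with $F(x)-F^*\le\varepsilon'$ with probability at least $1-\delta$. They use $\tilde O(N/\theta)$ queries, all at feasible points.

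*Proof.* Start from $x_{\rm in}$ and pass each output to the next call. The gap never increases.

Suppose the gap is at most $\ell$, and make $\lceil40/\theta\rceil$ calls with this $\ell$. Let $p$ be the probability that the final gap exceeds $\ell/2$. By Proposition 3, the expected total decrease is at least $2p\ell$. It cannot exceed $\ell$, so $p\le1/2$.

Let $I=\max\{1,\lceil\log_2(E/\varepsilon')\rceil\}$. Run $\lceil\log_2(I/\delta)\rceil$ such blocks for each $\ell=E,E/2,\dots,E/2^{I-1}$. A union bound completes the proof. ∎

**Remark 1.** For polynomial constraints of bounded degree and $\kappa\ge(\tau_f+\Lambda\tau_g)/n$, Theorem 1 solves the constrained proximal problem for the price of polylogarithmically many Jacobians.

## 4 Algorithm for convex problems

### 4.1 Outline of the algorithm: accelerated RSM

Given $\varepsilon>0$, set

$$\tau=\tau_f+\Delta\tau_g,\qquad\Gamma=\Big(\frac{\Delta HD^3}\varepsilon\Big)^{1/3},\qquad\kappa=\frac\tau n+(1+\Gamma^2)\frac\varepsilon{D^2},$$

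$$T=\big\lceil2D\sqrt{\kappa/\varepsilon}\big\rceil,\qquad\varepsilon'=\frac{\kappa D^2}{32T^6},\qquad a_k=\frac2{k+2},\qquad\Lambda_k=\Delta+4a_k\kappa D^2.$$

Let $E_0=\Delta$ and $E_k=3a_k^2\kappa D^2$ for $k\ge1$. Then $E_k/\Lambda_k\le a_k\le1$.

> **Algorithm 2: Accelerated RSM**
>
> Set $v_0=x_0$. For $k=0,\dots,T-1$:
>
> 1. Set $y_k=(1-a_k)x_k+a_kv_k$ and $F_k(x)=f(x)+\frac\kappa2\|x-y_k\|^2$.
> 2. Obtain $x_{k+1}$ by applying Theorem 1 to $F_k$, with $(x_{\rm in},E,\Lambda)=(x_k,E_k,\Lambda_k)$, accuracy $\varepsilon'$ and failure probability $\delta/T$.
> 3. Let $v_{k+1}$ be the projection of $v_k+(x_{k+1}-y_k)/a_k$ onto $X$.
>
> Return $x_T$.

The auxiliary points $y_k,v_k$ lie in $X$. They may be infeasible, but the algorithm needs no query at them.

### 4.2 Decrease in objective value

**Proposition 4.** Suppose that Assumptions 1–3 hold and that the subproblems before iteration $k<T$ were solved to accuracy $\varepsilon'$. Then (12) holds at iteration $k$. If that subproblem is also solved to accuracy $\varepsilon'$, then

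$$f(x_{k+1})-f^*\le a_k^2\kappa D^2.\tag{19}$$

*Proof.* We use induction on $k$. First, $F_k(x_k)-f^*\le E_k$. For $k=0$ this is Assumption 3. For $k\ge1$ it follows from (19) at $k-1$, together with $a_{k-1}\le\frac32a_k$ and $\|x_k-y_k\|\le a_kD$. This proves the first part of (12).

It also shows that every feasible $x$ with $F_k(x)\le F_k(x_k)$ has $\|x-y_k\|\le3a_kD$. For $k=0$ this follows from the diameter bound instead. For $0\le\sigma\le a_k$, convexity of $f$ gives

$$F_k(x+\sigma(x_0-x))-F_k(x)\le\sigma\Delta+3\sigma a_k\kappa D^2+\tfrac12\sigma^2\kappa D^2\le\Lambda_k\sigma.$$

This proves the second part of (12).

Now suppose that $x_{k+1}$ is $\varepsilon'$-optimal. It lies within $\sqrt{2\varepsilon'/\kappa}$ of the minimizer of $F_k$. Strong convexity therefore gives, for all $w\in\mathcal C$,

$$F_k(x_{k+1})+\frac\kappa2\|w-x_{k+1}\|^2\le F_k(w)+\varepsilon'+D\sqrt{2\kappa\varepsilon'}\le F_k(w)+\frac{\kappa D^2}{2T^3}.$$

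Take $w=(1-a_k)x_k+a_kx^*$. Then $w-y_k=a_k(x^*-v_k)$ and $\|w-x_{k+1}\|\ge a_k\|x^*-v_{k+1}\|$. Hence

$$\frac{f(x_{k+1})-f^*}{a_k^2}+\frac\kappa2\|x^*-v_{k+1}\|^2\le\frac{1-a_k}{a_k^2}\big(f(x_k)-f^*\big)+\frac\kappa2\|x^*-v_k\|^2+\frac{\kappa D^2}{2T^3a_k^2}.$$

We have $a_0=1$, $(1-a_k)/a_k^2\le a_{k-1}^{-2}$ for $k\ge1$, and $\sum_{k<T}a_k^{-2}\le T^3$. Summing proves (19). ∎

### 4.3 Global convergence

**Theorem 2 (feasible queries).** Suppose that Assumptions 1–3 hold, and let $\tau=\tau_f+\Delta\tau_g$. Every query and every iterate $x_k$ of Algorithm 2 is feasible. With probability at least $1-\delta$, we have $f(x_T)-f^*\le\varepsilon$. The number of queries is

$$\tilde O\left(\chi\left[D\sqrt{\frac{n\tau}\varepsilon}+(n+\tau_gD^2)\Big(1+HD^3+\Big(\frac{\Delta HD^3}\varepsilon\Big)^{1/3}\Big)\right]\right).$$

For polynomial constraints of bounded degree, this is $\tilde O(n+\tau_gD^2+D\sqrt{n\tau/\varepsilon})$.

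*Proof.* Feasibility was shown in Section 3.3. By Theorem 1 and Proposition 4, all subproblems are solved with probability at least $1-\delta$. In that case, (19) gives $f(x_T)-f^*\le4\kappa D^2/(T+1)^2\le\varepsilon$.

At iteration $k$ we have $\rho\le4a_kD$. Since $\kappa\ge\tau/n$,

$$N\le2n+4a_k\tau_gD^2,\qquad\theta^{-1}=O\big(\chi+a_k\Delta HD/\kappa+a_k^2HD^3\big).$$

Moreover, $\Delta HD/\kappa\le\Gamma$ and $\sum_{k<T}a_k=O(\log(T+1))$. Summing the costs in Theorem 1 gives

$$\tilde O\big(\chi nT+(n+\tau_gD^2)(\chi+\Gamma+HD^3)\big).$$

Finally, $T=O(1+\Gamma+D\sqrt{\tau/(n\varepsilon)})$. ∎

If queries may be made anywhere in $X$, no Slater point is needed.

**Theorem 3 (exact penalty).** Suppose that Assumptions 1 and 2 hold. Let $\Lambda>0$ and $\tau=\tau_f+\Lambda\tau_g$. With probability at least $1-\delta$, one finds $x\in X$ with $f_\Lambda(x)\le\min_Xf_\Lambda+\varepsilon$ using

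$$\tilde O\left(\chi\left[n+D\sqrt{\frac{n\tau}\varepsilon}+n\Big(\frac{\Lambda HD^3}\varepsilon\Big)^{1/3}\right]\right)$$

queries in $X$. The logarithms also involve the sizes of $g_i$ and $\nabla g_i$ on $X$. For polynomial constraints of bounded degree, the bound is (2).

*Proof.* Choose any $x_0\in X$. With $n$ queries, compute

$$S=\varepsilon+GD+\Lambda\Big(\max_i\big(|g_i(x_0)|+D\|\nabla g_i(x_0)\|\big)+\tau_gD^2+HD^3\Big).$$

Then $\Lambda g_i\le S$ on $X$. Consider the following problem on $X\times[0,D]$:

$$\min_{x,t}\ f(x)+\frac{2St}D\qquad\text{s.t.}\quad\frac{\Lambda g_i(x)}S-\frac{2t}D\le0,\quad i=1,\dots,m.$$

For each $x$, the least feasible objective value is $f_\Lambda(x)$. The domain has diameter at most $2D$. The point $(x_0,D)$ satisfies Assumption 3 with $\Delta=3S$.

The new constraints have trace bound $\Lambda\tau_g/S\le D^{-2}$. They satisfy Assumption 2 with constants $\chi$ and $\Lambda H/S\le D^{-3}$. Substituting these values in Theorem 2 gives the result. ∎

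**Remark 2.** Suppose that (1) has a Lagrange multiplier $\lambda^*$ and $\Lambda\ge2\|\lambda^*\|_1$. On $X$ we have $f(x)-f^*\ge-\|\lambda^*\|_1\max\{0,\max_ig_i(x)\}$. Hence the point in Theorem 3 satisfies $f(x)\le f^*+\varepsilon$ and $\max_ig_i(x)\le2\varepsilon/\Lambda$.

### 4.4 Optimality

Dorn et al. [12, Theorem 2.1] prove the following. Consider $L$-smooth convex quadratics on $\mathbb R^n$ with a minimizer in a given ball of radius $R$, and let $\varepsilon\le LR^2/32$. Any randomized algorithm that reaches error $\varepsilon$ with probability $2/3$ needs at least

$$\frac n{4096}\min\big\{n,\sqrt{LR^2/\varepsilon}\big\}$$

exact function values in the worst case.

**Proposition 5.** If $128n\le\tau D^2/\varepsilon\le n^3$, then (2) is optimal up to logarithmic factors, already for quadratic problems.

*Proof.* Let $X$ be a ball of radius $R=D/2$. Take $L=\tau/n$ and the single constraint $g_1\equiv-1$. Every $L$-smooth convex quadratic has Hessian trace at most $\tau$. One of our queries is simulated by the three values $f(x)$ and $f(x\pm u)$. The cited theorem therefore gives a lower bound of $\Omega(D\sqrt{n\tau/\varepsilon})$, and $D\sqrt{n\tau/\varepsilon}\ge n$ in the stated range. ∎

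**Remark 3.** Deterministic methods that compute a full gradient at each point cannot match (2). After $k$ gradients, their worst-case error is $\Omega(LD^2/k^2)$ on $L$-smooth quadratics in $O(k)$ variables [20]. Such quadratics have trace $O(kL)$. When $\tau D^2/\varepsilon=\Theta(n)$, these methods therefore use $\Omega(n^{4/3})$ directional derivatives, whereas (2) is $\tilde O(n)$.

**Remark 4.** We have not bounded the arithmetic between queries, and the entropic barrier is expensive to evaluate. If $X$ is a polytope, the logarithmic barrier of $K$ satisfies (3) [15, Lemma 5.1], with $\nu$ equal to the number of inequalities. When $m$ and the number of facets of $X$ are $O(n)$, this explicit barrier gives the same query bounds.

## 5 Conclusion

For convex polynomial constraints of bounded degree, random directions replace the largest Hessian eigenvalue by the average one, with only logarithmic dependence on the number of unknown constraints. The bound for the exact penalty problem is optimal up to logarithms in the range of Proposition 5. Given a Slater point, all queries can be kept feasible.

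We have not shown that the term $\tau_gD^2$ for feasible queries is necessary, nor the term of order $\varepsilon^{-1/3}$ for Lipschitz Hessians. We also do not know whether (2) holds without Assumption 2. The nonconvex setting of [1] is not covered by our results.

## References

1. R. Nozawa, P.-L. Poirion, A. Takeda. Randomized subspace gradient method for constrained optimization. arXiv:2307.03335, 2023.
2. D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.* 79, 2021.
3. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
4. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
5. S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
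6. I. Necoara, M. Takáč. Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530, 2018.
7. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.
8. R. Zhang, G. Zardini. Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.
9. I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.
10. B. Guo, Y. Jiang, M. Kamgarpour, G. Ferrari-Trecate. Safe zeroth-order convex optimization using quadratic local approximations. arXiv:2211.02645, 2022.
11. Y. Nesterov. *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
12. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
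13. J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
14. E. Hazan, K. Levy. Bandit convex optimization: Towards tight bounds. *NeurIPS*, 2014.
15. A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. *STOC*, 2020; arXiv:1911.05656.
16. O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2, 1992.
17. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
18. S. Bubeck, R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.
19. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
20. A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
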